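# A ONE-INEQUALITY PROOF OF THE CRITICAL-DEPTH LAW FOR FACTORED GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Factored gradient descent with step size $\eta$ brings a singular mode from strength $\lambda_0$ close to its target $\sigma$ in $L^*=\log(\sigma/\lambda_0)/[2\log(1+2\eta\sigma)]$ steps, up to constants that do not depend on $\lambda_0$. This is the main theorem of a recent comparison of in-context learning with low-rank fine-tuning. Its proof there treats growth and saturation separately and sums the errors made during growth. We prove it from one inequality: a convex function lies below its chord. The inequality shows that $\sigma/\lambda-1$ contracts by the factor $(1+2\eta\sigma)^{-2}$ at every step until the target level is reached, so neither phases nor an error sum are needed. We recover the theorem with its stated constants, and the same argument gives a smaller upper constant that is valid for every positive step size.

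## 1 INTRODUCTION

How many steps does factored gradient descent need to learn one singular mode? Anonymous (2026), which we call *the source paper*, shows that linear attention with register tokens can run this algorithm, so the answer is also the depth that this in-context learner needs. Its Theorem 1 places the answer within explicit additive constants of a critical depth $L^*$.

The lower bound is immediate, since a mode grows by at most $q=(1+2\eta\sigma)^2$ per step. The difficulty is the upper bound. Growth slows as the mode approaches its target, and the total delay must be bounded uniformly in $\lambda_0$, although the number of steps is unbounded.

**The idea and its scope.** The strength $\lambda$ slows down, but the odds $\lambda/(\sigma-\lambda)$ do not. While the mode is below its target, each step multiplies the strength by *at most* $q$ and the odds by *at least* $q$. These two facts are the two sides of the theorem. The change of variable is due to Gidel et al. (2019). Our addition is the observation that convexity gives exactly the rate $q$, which is what an additive bound requires. We use no result of the source paper, or of any other paper, in the proofs.

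**Contributions.**

- **A single-phase proof.** One chord inequality (Lemma 1) replaces five auxiliary results of the source paper and proves its Theorem 1 at full strength.
- **A stronger conclusion from the same argument.** The upper constant becomes $1+\log_q\frac{1-\delta}{\delta}$ at relative accuracy $\delta$, with no restriction on the step size.
- **The full stable range.** A short supplement recovers the source paper's Theorem 2 without its overshoot correction.

## 2 Related Work

**The escape-time theorem.** The source paper's proof (its Appendix H) is the only earlier one we know of. After reducing to a scalar recursion, it factors the deficit $\sigma-\lambda$, establishes an invariant interval, and telescopes the logarithm of the recursion. It bounds the resulting error by a geometric series up to the level $\sigma/2$, and treats the remaining steps by a separate contraction. We keep its scalar reduction and its lower-bound argument, and reprove both. Stopping the analysis at the first hit, so that overshoot is harmless, also appears there (its Appendix H.4).

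**Dynamics of matrix factorization.** The decoupling of aligned modes and their logistic gradient flow go back to Saxe et al. (2013). The closest work to our method is Theorem 3 of Gidel et al. (2019), which studies $1/\lambda-1/\sigma$ for the same discrete recursion using $1-t\le(1+t)^{-1}\le1-t+t^2$. With $h=2\eta\sigma<1/2$, their guaranteed contraction factor is $e^{-2h+4h^2}$, which exceeds $1/q$. The gap between the resulting time bound and $L^*$ therefore diverges as $\lambda_0\to0$. For the related quadratic logistic map, Ma et al. (2022, Appendix E.4) obtain the exact leading rate by summing crossing times over geometric bands. Chou et al. (2020) bound iteration counts for deeper factorizations. Hofmann (2026) and Moon (2026) study stability and periodic orbits of the map considered here.

**Linear-fractional comparison.** Our inequality says that the normalized update dominates the map $x\mapsto qx/(1+(q-1)x)$ of Beverton & Holt (1957) on $[0,1]$. That map is affine in $1/x$. Bounding an iteration by a linear-fractional function is an established way to prove global stability in population dynamics (Cull, 2005).

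## 3 Problem Setup

**Factored descent.** Let $\Delta W^*=U\Sigma V^\top$, where $U,V\in\mathbb R^{d\times r}$ have orthonormal columns $u_i,v_i$, and $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_r)$ has positive diagonal. Gradient descent on $\|BA-\Delta W^*\|_F^2$ with step size $\eta>0$ is

$$B_{l+1}=B_l+2\eta(\Delta W^*-B_lA_l)A_l^\top,\qquad A_{l+1}=A_l+2\eta B_l^\top(\Delta W^*-B_lA_l).\tag{1}$$

**Escape time.** Fix a mode $i$, and write $\sigma=\sigma_i$ and $\lambda_l=u_i^\top B_lA_lv_i$. Put

$$h=2\eta\sigma,\qquad q=(1+h)^2,\qquad x_l=\lambda_l/\sigma.$$

With the convention $\min\emptyset=\infty$, the critical depth and the escape time are

$$L^*=\frac{\log(\sigma/\lambda_0)}{2\log(1+2\eta\sigma)}=\log_q\frac1{x_0},\qquad T_\delta=\min\{l:\lambda_l\ge(1-\delta)\sigma\}.$$

## 4 Critical depth in discrete time

The following hypotheses are Assumptions 2 and 3 of the source paper.

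**Assumption 1** (Aligned balanced initialization)**.** *$B_0=UD_0$ and $A_0=D_0V^\top$, where $D_0$ is diagonal with positive diagonal entries.*

**Assumption 2** (Step size)**.** *$0<4\eta\sigma\le1$, that is, $0<h\le1/2$.*

**Proposition 1** (Scalar recursion)**.** *Under Assumption 1,*

$$x_{l+1}=x_l\big(1+h(1-x_l)\big)^2.\tag{2}$$

**Theorem 1** (Two-sided escape time)**.** *Under Assumptions 1 and 2, for $\lambda_0\in(0,\sigma/2)$ and $\delta\in(0,1/2]$,*

$$\boxed{L^*-C_1\le T_\delta\le L^*+C_2}\tag{3}$$

*where*

$$C_1=\frac{\log(1/(1-\delta))}{2\log(1+2\eta\sigma)},\qquad C_2=\frac{(1+\eta\sigma)^2}{2\log(1+2\eta\sigma)}+\frac{\log(1/(2\delta))}{-\log(1-2\eta\sigma)}+1.$$

*Moreover, under Assumption 1 alone, for all $\eta>0$, $\delta\in(0,1)$ and $\lambda_0\in(0,(1-\delta)\sigma)$,*

$$L^*-C_1\le T_\delta<L^*+\log_q\frac{1-\delta}{\delta}+1.\tag{4}$$

Statement (3) is Theorem 1 of the source paper. Statement (4) is what our argument gives directly.

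**Proof idea.** The ratio $x_l/x_{l+1}$ is a convex function of $x_l$ that increases from $1/q$ to $1$ on $[0,1]$. Bounding it below by $1/q$ and above by its chord gives

$$q^{L^*-l}\le\frac{\sigma}{\lambda_l}<1+q^{L^*-l}\qquad(l\le T_\delta).$$

The left side at $l=T_\delta$ and the right side at $l=T_\delta-1$ give (4). A comparison of constants gives (3). Appendices A.1 and A.2 contain the complete proof.

**Consequences.** At $\delta=1/2$, (4) gives $T_{1/2}\le\lceil L^*\rceil$: at any step size, the mode reaches half its target by the critical depth, rounded up. At $\delta=0.1$, the upper constant falls from $22.1$ to $12.5$ when $\eta\sigma=0.05$, and from $5.2$ to $3.7$ when $\eta\sigma=0.25$.

The source paper's Theorem 2 extends (3) to $2\eta\sigma<1$ by adding a nonnegative overshoot term to $C_2$. That term can be dropped (Appendix A.3).

**Theorem 2** (Full stable range)**.** *Bound (3) holds with the same $C_1$ and $C_2$ when Assumption 2 is weakened to $0<2\eta\sigma<1$.*

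## 5 Discussion and Limitations

**What has been simplified.** Table 1 compares the two proofs of (3) after the scalar reduction, which they share. In ours, the step-size assumption plays no part in the dynamics. It is used only to compare the constant in (4) with $C_2$.

Table 1: Ingredients of the two proofs of (3).

| Task | Source paper | This paper |
|---|---|---|
| Track the deficit | cubic factorization (its Lemma 4) | not needed |
| Exclude overshoot | invariant interval (its Proposition 8(i)) | not needed |
| Isolate the delay | logarithmic telescoping (its Lemma 5) | not needed |
| Reach $\sigma/2$ | geometric-series estimate (its Lemma 6) | chord inequality |
| Reach $(1-\delta)\sigma$ | second contraction (its Lemma 7) | the same inequality |

**What is not claimed.** Like the original theorem, ours concerns population dynamics from an aligned balanced initialization. It does not cover random initialization. Also, $T_\delta$ is a first hitting time. For large steps, (4) does not say that the mode stays near its target afterwards.

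## 6 Conclusion

The strength of a mode grows at most at rate $q$, and its odds grow at least at that rate. The two rates agree, so the escape time equals $L^*$ up to constants independent of the initialization scale. The only estimate needed for the odds is the chord inequality for a convex function.

## A Proofs

### A.1 Reduction to one mode

*Proof of Proposition 1.* Suppose $B_l=UD_l$ and $A_l=D_lV^\top$ with $D_l$ diagonal, as holds at $l=0$. Then $\Delta W^*-B_lA_l=U(\Sigma-D_l^2)V^\top$. Since $U^\top U=V^\top V=I$, (1) gives $B_{l+1}=UD_{l+1}$ and $A_{l+1}=D_{l+1}V^\top$ with the diagonal matrix

$$D_{l+1}=D_l\big(I+2\eta(\Sigma-D_l^2)\big).$$

Thus $\lambda_l=(D_l)_{ii}^2$ for all $l$. Squaring the $i$th diagonal entry and dividing by $\sigma$ gives (2). □

### A.2 The chord inequality

**Lemma 1** (Two-sided envelope)**.** *Let $h>0$ and $0<x_0<1-\delta<1$, and let $x_l$ follow (2). For every integer $l$ with $0\le l\le T_\delta$,*

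$$q^{L^*-l}\le\frac1{x_l}<1+q^{L^*-l}.\tag{5}$$

*Proof.* The function $\varphi(x)=(1+h(1-x))^{-2}$ is increasing and convex on $[0,1]$, with $\varphi(0)=1/q$ and $\varphi(1)=1$. Hence

$$\frac1q\le\varphi(x)\le x+\frac{1-x}{q}\qquad(0\le x\le1).$$

Claim (5) holds at $l=0$, because $1/x_0=q^{L^*}$. Suppose it holds at some $l<T_\delta$. Then $0<x_l<1$ and $1/x_{l+1}=\varphi(x_l)/x_l$. Dividing the last display by $x=x_l$ gives

$$\frac1q\cdot\frac1{x_l}\le\frac1{x_{l+1}}\le1+\frac1q\Big(\frac1{x_l}-1\Big),$$

which yields (5) at $l+1$. □

*Proof of Theorem 1. Upper bound.* For each $l<T_\delta$ we have $x_l<1-\delta$, so (5) gives

$$\frac{\delta}{1-\delta}<\frac1{x_l}-1<q^{L^*-l},\qquad\text{and hence}\qquad l<L^*+\log_q\frac{1-\delta}{\delta}.$$

Thus $T_\delta$ is finite. Taking $l=T_\delta-1\ge0$ proves the upper bound in (4).

*Lower bound.* At $l=T_\delta$, (5) gives $q^{L^*-T_\delta}\le1/(1-\delta)$, that is, $T_\delta\ge L^*-C_1$. This completes (4).

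*Constants.* Under the hypotheses of (3) we have $x_0<1/2\le1-\delta$, so (4) applies. Since $h\le1/2$,

$$q(1-h)=1+h(1-h-h^2)\ge1,$$

so $\log q\ge-\log(1-h)>0$. Using $\log2<1<(1+\eta\sigma)^2$ and $\log(1/(2\delta))\ge0$, we obtain

$$\log_q\frac{1-\delta}{\delta}<\frac{\log2}{\log q}+\frac{\log(1/(2\delta))}{\log q}<\frac{(1+\eta\sigma)^2}{\log q}+\frac{\log(1/(2\delta))}{-\log(1-h)}=C_2-1.$$

Therefore (4) implies (3). □

### A.3 Extension to the full stable range

This subsection is not used for Theorem 1. Bound (4) already covers all step sizes, but for $h$ near $1$ and small $\delta$, the constant $C_2$ is the smaller one. To reach it we combine (4) with the source paper's saturation estimate, which we reprove.

*Proof of Theorem 2.* The lower bound is part of (4). At accuracy $1/2$, (4) also gives $T_{1/2}<L^*+1$.

By (2), the iterates increase until time $T_\delta$. For $T_{1/2}\le l<T_\delta$ we therefore have $1/2\le x_l<1-\delta$, and

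$$x_{l+1}\ge x_l+2hx_l(1-x_l)\ge x_l+h(1-x_l).$$

Thus $\delta<1-x_l\le\frac12(1-h)^{l-T_{1/2}}$ for these $l$. Taking $l=T_\delta-1$ gives

$$T_\delta\le T_{1/2}+1+\frac{\log(1/(2\delta))}{-\log(1-h)}<L^*+2+\frac{\log(1/(2\delta))}{-\log(1-h)}.$$

The same bound is immediate if $T_\delta=T_{1/2}$. Finally, $(1+h/2)^2\ge2h\ge\log q$, so the first term of $C_2$ is at least $1$. The right side is therefore at most $L^*+C_2$. □
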